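# On graphs without holes, the resistance distance is nearly a tree metric

Claude

*Autonomous unpublished manuscript*

## Abstract

On large, well-connected random geometric graphs, the resistance distance reduces to a sum of two inverse degrees. We determine what replaces this formula when bottlenecks are allowed. Consider a Gaussian similarity graph on $n$ points from a compact, simply connected, locally quasiconvex set. Suppose that every intrinsic ball of one bandwidth is expected to contain at least $2k$ points, where $k\gg\log n$. With high probability, the resistance distance equals the two inverse degrees plus a *tree metric*, up to a uniform error $O(\log n/k^2)$. The constant depends only on the quasiconvexity constant, and the rate is attained in the plane.

The underlying reason is deterministic. If triangles generate the cycles of a connected weighted graph, its resistance distance is Gromov hyperbolic at the scale of the largest effective resistance across an edge. A one-sided version applies to arbitrary graph constructions. It shows that no choice of graph represents a planar grid more than a logarithmic factor better than a constant distance does.

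## 1 Introduction

Many learning algorithms first join similar data points by edges and then use the graph to define a distance between all pairs of points. A popular choice is the resistance distance $R$, which is proportional to the commute time of the random walk. Its appeal lies in the following expectation.

**Property (F):** The resistance distance is small within clusters and large between clusters.

Radl, von Luxburg and Hein (2009) showed that this expectation fails on large Gaussian similarity graphs with fixed or slowly decreasing bandwidth. On these graphs,

$$R(a,b)\approx \frac1{\deg a}+\frac1{\deg b}. \tag{1}$$

Von Luxburg et al. (2010, 2014) extended (1) to smaller bandwidths and other neighborhood graphs. Their general error bound has order $w_{\max}/((1-\lambda_2)\deg_{\min}^2)$, where $1-\lambda_2$ is the spectral gap. Their sharper flow bounds require a wide region joining $a$ to $b$, and they name bottlenecks as a main limitation of the theory. Later work has modified the distance (Alamgir and von Luxburg, 2011, Nguyen and Mamitsuka, 2016, Bhattacharjee et al., 2023) or studied sparse graphs (Rupchin and Mucha, 2026).

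Bottlenecks, however, are what could produce Property (F). This leaves two questions. Which global structure does the resistance distance contain when (1) fails? And could a better graph construction make it contain more?

In this paper we study both questions for data without holes. For neighborhood graphs that are locally well sampled, we prove

$$R(a,b)=\frac1{\deg a}+\frac1{\deg b}+d_T(a,b)+O\!\left(\frac{\log n}{k^2}\right), \tag{2}$$

where $d_T$ is a tree metric and $k$ is a lower bound on the local number of points (Theorems 3.4 and 3.5). No spectral gap, bottleneck width, diameter, dimension or upper density bound enters the error. Up to this error, all global information in the resistance distance is a hierarchy. For arbitrary graphs on such data, we prove that $R$ is bounded above, up to a logarithmic term, by a tree metric that keeps neighboring data points close (Theorem 3.6). Both logarithms are necessary.

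The closest structural results we know concern resistance forms. Building on Kigami (2020), Sasaya (2022) proved that complete, doubling, uniformly perfect resistance metrics have Ahlfors regular conformal dimension below two. This also expresses low dimensionality, but it does not give a tree or an additive approximation.

Our proofs use several existing ideas. The area estimate in Lemma 3.2 is a form of the length–area method (see Duffin, 1962), and its parity argument follows Timár (2013). Halving paths to obtain a logarithmic tree approximation is due to Gromov (1987). Counting nested separators appears in Bowditch (1998) and Petyt et al. (2024).

## 2 General setup, definitions and notation

**General setup.** Let $G$ be a finite connected graph with symmetric weights $w(x,y)\ge0$. Its edges are the pairs of positive weight. Loops are allowed and count towards the degree $\deg x=\sum_y w(x,y)$. We write $L$ for the unnormalized Laplacian, $e_x$ for the unit vector at $x$, and

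$$E(v)=\langle v,Lv\rangle=\tfrac12\sum_{x,y}w(x,y)(v(x)-v(y))^2$$

for the energy. The resistance distance is $R(a,b)=\langle e_a-e_b,L^+(e_a-e_b)\rangle$. Its deviation from (1) is

$$\rho(a,b)=R(a,b)-\frac1{\deg a}-\frac1{\deg b}\quad(a\ne b),\qquad \rho(a,a)=0.$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants. We use the following standard facts (Lyons and Peres, 2016, Chapter 2).

**Proposition 2.1 (Properties of the resistance distance).**

(i) $R$ is a metric, $R(a,b)\le1/w(a,b)$, and $R(a,b)=\max_v\{2(v(a)-v(b))-E(v)\}$. In particular, $(v(a)-v(b))^2\le R(a,b)E(v)$.

(ii) The function $u(y)=\frac12(R(o,x)+R(o,y)-R(x,y))$ solves $Lu=e_x-e_o$.

(iii) (Maximum principle.) If $Lu=e_x-e_o$, every vertex $y$ is joined to $x$ by a path on which $u\ge u(y)$, and to $o$ by a path on which $u\le u(y)$.

**Tame functions.** For a finite union $I$ of bounded intervals, let $|I|$ be its length and put $\varphi_I(t)=|I\cap(-\infty,t]|$. We call $u$ *tame* if $E(\varphi_I\circ u)\le|I|$ for all such $I$.

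Every solution of $Lu=e_x-e_o$ is tame. Indeed, $\varphi_I$ is nondecreasing and 1-Lipschitz, so

$$E(\varphi_I\circ u)\le\langle\varphi_I\circ u,Lu\rangle=\varphi_I(u(x))-\varphi_I(u(o))\le|I|.$$

Taking for $I$ the interval between $u(a)$ and $u(b)$ shows that every tame function satisfies

$$|u(a)-u(b)|\le R(a,b). \tag{3}$$

**Holes and trees.** An unweighted graph $H$ is *hole-free* if it is connected and the edge set of each cycle is a sum, modulo 2, of triangles of $H$. The edge graph of any finite simply connected simplicial complex is an example.

A *tree metric* on a set is obtained by mapping the set into a tree with edge lengths and taking path distances. Distinct points may have distance zero. For a function $f$ on the vertices of a connected graph $H$, put

$$\tau_f(x,y)=\max_{\pi}\min_{z\in\pi}f(z),\qquad d_f(x,y)=f(x)+f(y)-2\tau_f(x,y),$$

where $\pi$ ranges over paths from $x$ to $y$ in $H$. The components of the sets $\{f\ge t\}$ form the *cluster tree* of $f$. In this tree $\tau_f$ is the merge height (Eldridge et al., 2015) and $d_f$ is the path distance. Thus $d_f$ is a tree metric.

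## 3 Tree structure of the resistance distance

We begin with a fixed graph. No assumption is made on the size of its weights or degrees.

**Theorem 3.1 (Resistance distance on hole-free graphs).** Let $G$ be a connected weighted graph on $n$ vertices. Let $H$ be a hole-free graph on the same vertices that contains all edges of $G$ other than loops. Suppose that $R(x,y)\le r$ on the edges of $H$. Then:

(i) For all vertices $x,y,z,o$,

$$R(x,y)+R(z,o)\le\max\{R(x,z)+R(y,o),\ R(y,z)+R(x,o)\}+146\,r.$$

(ii) For any vertex $o$ and $f=R(o,\cdot)$,

$$d_f\le R\le d_f+146\,r\,(2+\lceil\log_2n\rceil).$$

Part (i) is Gromov's four-point condition. It holds with $r=1$ on every finite simply connected complex with unit edge weights, in any dimension. Part (ii) says that $H$ and one row of the resistance matrix determine the whole matrix, up to the stated error.

The proof rests on two lemmas, which we state in the generality needed later. In both, $H$ is a hole-free graph on a set $V$ of $m$ vertices of $G$, and $R\le r$ on its edges, with $r>0$. *The edges of $H$ need not be related to those of $G$.* Paths and connectedness refer to $H$, and we put

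$$K=73\,r.$$

A *half* is a set $U\subset V$ such that $U$ and $V\setminus U$ are nonempty and connected. Let $\partial U$ be the set of edges of $H$ leaving $U$. Two halves $U,U'$ *cross* if $U\cap U'$, $U\setminus U'$, $U'\setminus U$ and $V\setminus(U\cup U')$ are all nonempty.

A *level* of a function $u$ is a real number that is not a value of $u$. For a level $t$, a half $U$ is a *$(u,t)$-half* if the values of $u$ at the two ends of each edge of $\partial U$ lie on opposite sides of $t$. Such halves are easy to find:

**(S)** If $A,B$ are nonempty connected sets with $u>t$ on $A$ and $u<t$ on $B$, then some $(u,t)$-half contains $A$ and misses $B$.

To see this, let $A'$ be the component of $\{u>t\}$ containing $A$, and let $B'$ be the component of $V\setminus A'$ containing $B$. Take $U=V\setminus B'$. It is connected because every component of $V\setminus A'$ is adjacent to $A'$. Each edge of $\partial U$ leaves $A'$, so its ends lie on opposite sides of $t$. For fixed $A,B$, this set $U$ decreases as $t$ increases.

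**Lemma 3.2 (Wide families of halves cannot all cross).** Let $u,v$ be tame, and let $I,J$ be finite unions of bounded intervals with $|I|,|J|\ge K$. Then there are levels $\alpha\in I$ and $\beta\in J$ such that no $(u,\alpha)$-half crosses a $(v,\beta)$-half.

*Proof.* We first show that if halves $U,U'$ cross, then some edge or triangle of $H$ contains both an edge of $\partial U$ and an edge of $\partial U'$.

Suppose not, and let $\omega$ consist of the edges of $\partial U$ with both ends in $U'$. A triangle containing an edge of $\partial U$ lies entirely inside or entirely outside $U'$. Hence every triangle contains an even number of edges of $\omega$. Since $H$ is hole-free, so does every cycle.

On the other hand, $U'$ and its complement are connected, and each meets both $U$ and $V\setminus U$. Thus there are edges $e\in\omega$ and $e'\in\partial U\setminus\omega$. Joining their ends inside $U$ and inside $V\setminus U$ gives a cycle with exactly one edge of $\omega$, a contradiction.

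Now suppose the lemma fails. We may assume $|I|=|J|=K$. Put $F=(\varphi_I\circ u,\varphi_J\circ v)$. For all levels $\alpha\in I$ and $\beta\in J$, there is an edge or triangle $S$ with

$$\min_Su<\alpha<\max_Su,\qquad \min_Sv<\beta<\max_Sv.$$

Consequently, the axis-parallel bounding boxes of the sets $F(S)$ cover $[0,K]^2$ up to a null set.

For each $S$ on which $F$ is not constant, choose $x\in S$ and then $y\in S$ maximizing $t=\|F(x)-F(y)\|_\infty$. The bounding box lies in the square with center $F(x)$ and side $2t$. Selecting these squares greedily in order of decreasing size gives disjoint squares whose threefold enlargements cover all of them. Denote the selected data by $x_j,y_j,t_j$. Then

$$K^2\le36\sum_jt_j^2.$$

Let $b_j(\xi)=(t_j-\|\xi-F(x_j)\|_\infty)_+$. The function $b_j\circ F$ equals $t_j$ at $x_j$ and zero at $y_j$. Proposition 2.1(i) gives $t_j^2\le rE(b_j\circ F)$.

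The functions $b_j$ are 1-Lipschitz and have disjoint supports. Following the segment from $\xi$ to $\xi'$ therefore gives $\sum_j|b_j(\xi)-b_j(\xi')|\le\|\xi-\xi'\|_\infty$. Squaring and summing over the weighted edges of $G$, we obtain

$$\sum_jE(b_j\circ F)\le E(\varphi_I\circ u)+E(\varphi_J\circ v)\le2K.$$

Thus $K^2\le72\,rK$, contrary to the choice of $K$. ∎

**Lemma 3.3 (Potentials are merge heights).** Let $o\in V$ and $s\ge0$. Let $g_x$, $x\in V$, be tame functions such that for all $x,y\in V$:

(a) $|g_x(y)-g_y(x)|\le s$ and $|g_x(o)|\le s$;

(b) there is a path from $y$ to $x$ on which $g_x\ge g_x(y)-s$, and a path from $y$ to $o$ on which $g_x\le g_x(y)+s$.

Put $f(x)=g_x(x)$. Then, for all $x,y,z\in V$,

$$g_x(y)\ge\min\{g_z(x),g_z(y)\}-K-4s, \tag{4}$$

$$g_x(y)-3s\le\tau_f(x,y)\le g_x(y)+8s+K(2+\lceil\log_2m\rceil). \tag{5}$$

*Proof.* Let $I$ be the possibly empty interval

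$$\big(g_x(y)+2s,\ \min\{g_z(x),g_z(y)\}-2s\big).$$

For a level $\alpha\in I$, the assumptions give a path from $z$ to $x$ with $g_x>\alpha$ and a path from $y$ to $o$ with $g_x<\alpha$. By (S), some $(g_x,\alpha)$-half contains $x,z$ and misses $y,o$. Similarly, for each level $\beta\in I$, some $(g_y,\beta)$-half contains $y,z$ and misses $x,o$. These halves cross. Lemma 3.2 gives $|I|<K$, which proves (4).

Evaluating (b) at the ends of its paths and using (a) gives

$$-2s\le g_x(y)\le f(y)+2s\qquad\text{for all }x,y.$$

Hence $f\ge g_x(y)-3s$ along the first path in (b). This proves the lower bound in (5).

For the upper bound, let $I_z(A)$ be the set of levels $t$ for which some $(g_z,t)$-half contains $A$ and misses $o$. It is a finite union of bounded intervals. Put $\Gamma(A)=\max_z|I_z(A)|$. We claim that

$$\Gamma(A\cup A')\ge\min\{\Gamma(A),\Gamma(A')\}-K\qquad\text{if }A\cap A'\ne\emptyset. \tag{6}$$

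Otherwise, take maximizers $z,z'$ for $A,A'$. Both $I_z(A)\setminus I_z(A\cup A')$ and $I_{z'}(A')\setminus I_{z'}(A\cup A')$ then have length at least $K$. Lemma 3.2 supplies levels in these sets with noncrossing halves $U\supseteq A$ and $U'\supseteq A'$, both missing $o$. The halves intersect, so one contains the other. The larger contains $A\cup A'$, contradicting the choice of its level. This proves (6).

For an edge $yy'$, (3) and (S) applied to $g_y$ give $\Gamma(\{y,y'\})\ge f(y)-r-s$. Now let $x\ne y$, the case $x=y$ being trivial. Let $A$ be a simple path attaining $\tau_f(x,y)$. Repeatedly halving it and applying (6) gives

$$\Gamma(A)\ge\tau_f(x,y)-r-s-K\lceil\log_2m\rceil.$$

Choose $z$ attaining $\Gamma(A)$. For $t\in I_z(A)$, the path from $y$ to $o$ that (b) provides for $g_z$ must leave the corresponding half. Thus $-2s\le t\le g_z(y)+s$, and so $g_z(y)\ge\Gamma(A)-3s$. The same holds for $g_z(x)$. Substituting into (4) completes the proof. ∎

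*Proof of Theorem 3.1.* Put $g_x(y)=\frac12(R(o,x)+R(o,y)-R(x,y))$. By Proposition 2.1, these functions satisfy the assumptions of Lemma 3.3 with $s=0$. Since $R(x,y)=f(x)+f(y)-2g_x(y)$, inequalities (4) and (5) become (i) and (ii). ∎

The error in Theorem 3.1 is too large to see the inverse degrees in (1). The next theorem separates these terms, and gains a full factor of the local sample size.

**Theorem 3.4 (Inverse degrees plus a tree).** Let $G$ have $n$ vertices and weights in $[0,1]$. Partition its vertices into cells $Q_1,\dots,Q_m$, each of size at least $k\ge1$. Let $H$ be a hole-free graph on $\{1,\dots,m\}$. Suppose that, for some $w_0>0$ and integer $\Lambda\ge1$, all $x\in Q_i$ and $y\in Q_j$ satisfy:

- $w(x,y)\ge w_0$ if $i$ and $j$ are equal or adjacent;
- $w(x,y)\le n^{-6}$ if $i$ and $j$ are more than $\Lambda$ steps apart in $H$.

Choose any $x_i\in Q_i$ and put $f(i)=\rho(x_1,x_i)$. Then, for all distinct $a\in Q_i$ and $b\in Q_j$,

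$$\left|R(a,b)-\frac1{\deg a}-\frac1{\deg b}-d_f(i,j)\right|\le C\,\frac{\Lambda+\log m}{(w_0k)^2}.$$

The graph $H$ may contain arbitrarily long and narrow passages. The idea of the proof is to replace each potential by its medians on the cells. This removes the spikes at the source and sink, which account for the inverse degrees.

*Proof.* **Removing long edges.** Delete all edges between cells more than $\Lambda$ steps apart, and mark the resulting quantities with a prime. We have $R'\le n/w_0$ and $\deg' x\ge w_0k$. Proposition 2.1(i) gives $E'\le E\le(1+n^{-3}/w_0)E'$, and hence

$$0\le R'-R\le(w_0n)^{-2}.$$

Each inverse degree changes by at most $n^{-5}(w_0k)^{-2}$. Thus $\rho$ and $d_f$ change by at most $C(w_0k)^{-2}$. We may therefore assume that these edges are absent.

**The cell network.** Give every edge of $H$ the weight $1/r$, where $r=4/(w_0k^2)$. Write $\widehat E$ and $\widehat R$ for the energy and resistance of this network. Then $\widehat R\le r$ on its edges.

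For a function $v$ on $G$, let $\widehat v(i)$ be its lower median on $Q_i$. If $i,j$ are adjacent, at least $k^2/4$ pairs in $Q_i\times Q_j$ have values differing by at least $|\widehat v(i)-\widehat v(j)|$. Therefore $\widehat E(\widehat v)\le E(v)$. Lower medians commute with nondecreasing maps. So if $u$ is tame on $G$, then $\widehat u$ is tame on the cell network.

**Averages are close to medians.** Fix a vertex $o$ of $G$ and put

$$\gamma(x,y)=\tfrac12\big(\rho(o,x)+\rho(o,y)-\rho(x,y)\big).$$

For $x\ne o$, let $u_x$ solve $Lu_x=e_x-e_o$ with $u_x(o)=-1/\deg o$. Put $u_o=0$. Proposition 2.1(ii) gives, also when $y\in\{x,o\}$,

$$\gamma(x,y)=u_x(y)-\frac{(Lu_x)(y)}{\deg y}=\frac1{\deg y}\sum_zw(y,z)u_x(z). \tag{7}$$

We claim that

$$|\gamma(x,y)-\widehat u_x(j)|\le\sigma:=\Lambda r+\frac2{(w_0k)^2}\qquad\text{for }y\in Q_j. \tag{8}$$

Put $t=\widehat u_x(j)+\Lambda r$. By (3), every cell containing a neighbor of $y$ has median at most $t$. Thus each neighbor $z$ with $u_x(z)>t$ is joined, with weight at least $w_0$, to at least $k/2$ vertices of value at most $t$. The total current leaving $\{u_x>t\}$ is the sum of $Lu_x$ over that set, which is at most one. Hence

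$$\frac{w_0k}{2}\sum_{z:\,w(y,z)>0}(u_x(z)-t)_+\le1.$$

Since $w\le1$ and $\deg y\ge w_0k$, equation (7) gives $\gamma(x,y)\le t+2(w_0k)^{-2}$. The lower bound is symmetric, which proves (8).

**Applying Lemma 3.3.** Take $o=x_1$ and $g_i=\widehat u_{x_i}$. We verify the assumptions of the lemma on the cell network, with root $1$ and $s=2\sigma$. Condition (a) follows from (8), because $\gamma$ is symmetric and $\gamma(x,o)=0$.

For (b), choose $y\in Q_j$ with $u_{x_i}(y)=g_i(j)$. By Proposition 2.1(iii), there is a simple path in $G$ from $y$ to $x_i$ on which $u_{x_i}\ge g_i(j)$. At each of its vertices $z$ except the last, (7) gives $\gamma(x_i,z)\ge u_{x_i}(z)$. By (8), $g_i$ is therefore at least $g_i(j)-\sigma$ on the cell of $z$.

Join that cell to the cell of the next vertex by at most $\Lambda$ edges of $H$. Along them $g_i$ falls by at most $\Lambda r\le\sigma$. This produces the first path in (b). The second is obtained in the same way, using $\gamma(x_i,z)\le u_{x_i}(z)$ for $z\ne o$.

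Finally, (8) and symmetry give $|\gamma(a,b)-g_i(j)|\le3\sigma$ for all $a\in Q_i$ and $b\in Q_j$. They also give $|f(i)-g_i(i)|\le\sigma$. By (5),

$$|\gamma(a,b)-\tau_f(i,j)|\le C(\sigma+r\log m).$$

The theorem follows from $\rho(a,b)=\gamma(a,a)+\gamma(b,b)-2\gamma(a,b)$. ∎

Using (8) with $o=b$, together with (3), we also obtain

$$|\rho(a,b)|\le\widehat R(i,j)+\frac{C\Lambda}{(w_0k)^2}. \tag{9}$$

Thus the tree collapses, and (1) is recovered, when the cell network has small resistances.

We now turn to Gaussian random geometric graphs. For $\mathcal X\subset\mathbb R^N$, let $d_{\mathcal X}(x,y)$ be the infimum of the lengths of paths from $x$ to $y$ inside $\mathcal X$.

**Theorem 3.5 (Resistance distance for the Gaussian similarity function).** Let $n\ge2$, $h>0$ and $k,\kappa\ge1$. Let $P$ be a probability measure on a compact, simply connected set $\mathcal X\subset\mathbb R^N$. Assume:

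- $d_{\mathcal X}(x,y)\le\kappa\|x-y\|$ whenever $\|x-y\|\le h\sqrt{12\log n}$ (local quasiconvexity);
- every closed $d_{\mathcal X}$-ball of radius $h$ has probability at least $2k/n$.

Draw $n$ points independently from $P$, and use the weights $w(x,y)=\exp(-\|x-y\|^2/(2h^2))$. With probability at least $1-ne^{-k/4}$, there is a tree metric $d_T$ on the sample such that, for all distinct vertices $a,b$,

$$\left|R(a,b)-\frac1{\deg a}-\frac1{\deg b}-d_T(a,b)\right|\le C\,\frac{\log n+\kappa\sqrt{\log n}}{k^2}.$$

The constant is absolute, so $N$, $\mathcal X$ and $P$ may all vary with $n$. For bounded $\kappa$, the error is negligible against $1/\deg a$ whenever $\deg a=o(k^2/\log n)$. If the degrees have order $k$, this is the usual condition $k/\log n\to\infty$. Normalizing the Gaussian rescales all terms equally.

*Proof.* Choose a maximal set of centers in $\mathcal X$ with pairwise $d_{\mathcal X}$-distances greater than $2h$. Their balls of radius $h$ are disjoint, so there are at most $n/(2k)$ centers. By the Chernoff bound, with probability at least $1-ne^{-k/4}$ each of these balls contains at least $k$ sample points.

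Let $q(x)$ be a center nearest to $x$ in $d_{\mathcal X}$. Then $d_{\mathcal X}(x,q(x))\le2h$, and $q$ partitions the sample into cells of size at least $k$. Join two centers in $H$ if their $d_{\mathcal X}$-distance is at most $5h$. Points within intrinsic distance $h$ have equal or adjacent centers. In particular, $H$ is connected.

We check that $H$ is hole-free. For each edge $xy$, choose a path in $\mathcal X$ of length less than $6h$ from $x$ to $y$. Subdivide it into steps of $d_{\mathcal X}$-distance at most $h$, including its midpoint, and apply $q$. The resulting centers are equal or adjacent to $x$ along the first half, and to $y$ along the second half. Hence this walk differs from the edge $xy$ by a sum of triangles.

A cycle of $H$ thus gives a loop in $\mathcal X$, which extends to a continuous map from a disk. Triangulate the disk so finely that each triangle has an image of $d_{\mathcal X}$-diameter at most $h$, and include the path ends and midpoints among the boundary vertices. Local quasiconvexity makes this possible. Applying $q$ expresses the boundary walk, and hence the cycle, as a sum of triangles.

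Points in equal or adjacent cells are at most $9h$ apart, so we may take $w_0=e^{-41}$. If $w(x,y)>n^{-6}$, then $d_{\mathcal X}(x,y)<\kappa h\sqrt{12\log n}$. The cells of $x$ and $y$ are then at most $\Lambda=\lceil\kappa\sqrt{12\log n}\rceil$ steps apart. Theorem 3.4 applies. ∎

So far, the edges of significant weight have followed the neighborhood structure of the data. One might hope to obtain more geometry from long edges, learned weights or auxiliary vertices. The last theorem allows all of these. In it, $H$ records which data points are neighbors, and $G$ is unrestricted.

**Theorem 3.6 (Arbitrary graph constructions).** Let $G$ be any connected weighted graph. Let $H$ be a hole-free graph on $n$ of its vertices, with $R\le r$ on the edges of $H$. There is a tree metric $d_T$ on these vertices such that $d_T\le146\,r$ on the edges of $H$ and, for all pairs,

$$R\le d_T+146\,r\,(4+\lceil\log_2n\rceil).$$

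Thus, among graphs that keep neighboring data points close, a tree separates all pairs as well as any other graph does, up to a constant factor and an additive logarithm.

*Proof.* Fix a vertex $o$ of $H$. A *wall* $W$ is a family of $(u,t)$-halves missing $o$, where $u$ is tame and $t$ runs over the levels in an interval of length $K$. Let $W^-$ be the intersection of these halves and $W^+$ their union. Walls have two properties.

1. Every neighbor of $W^-$ lies in $W^+$. Otherwise $u$ would change by at least $K>r$ across an edge, contradicting (3).
2. If walls $W,Z$ satisfy $W^-\cap Z^-\ne\emptyset$, then $W^-\subseteq Z^+$ or $Z^-\subseteq W^+$. Indeed, Lemma 3.2 gives noncrossing halves from the two walls. They intersect and both miss $o$, so they are nested.

A *chain around* a nonempty set $A$ is a sequence of walls with $A\subseteq W_1^-$ and $W_i^+\subseteq W_{i+1}^-$. Let $\nu(A)$ be the greatest length of such a chain. It is finite by property 1. Put $f(x)=\nu(\{x\})$.

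For an edge $xy$, dropping the first wall gives $\nu(\{x,y\})\ge f(x)-1$. Hence $d_f(x,y)=|f(x)-f(y)|\le1$.

If $A$ and $A'$ intersect, apply property 2 to the first walls of longest chains around them. One of these chains surrounds $A\cup A'$ after its first wall is dropped. Thus $\nu(A\cup A')\ge\min\{\nu(A),\nu(A')\}-1$. Repeatedly halving a simple path that attains $\tau_f(x,y)$ gives

$$p:=\nu(\{x,y\})\ge\tau_f(x,y)-1-\lceil\log_2n\rceil. \tag{10}$$

Let $u$ solve $Lu=e_x-e_y$ with $u(y)=0$, so that $u(x)=R(x,y)$. For levels $0<t<R(x,y)$, (S) gives decreasing halves $U_t$ containing $x$ and missing $y$. Either all halves with $t>R(x,y)/2$ miss $o$, or all those with $t<R(x,y)/2$ contain $o$. In the second case, take complements and exchange $x$ and $y$. We obtain a chain $Z_1,\dots,Z_\ell$ around $\{x\}$ whose halves all miss $y$, where $\ell=\lfloor R(x,y)/(2K)\rfloor$.

Let $W_1,\dots,W_p$ be a chain around $\{x,y\}$, and suppose $p,\ell\ge1$. Since $y\in W_1^-\setminus Z_\ell^+$, property 2 forces $Z_\ell^-\subseteq W_1^+$. Therefore

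$$Z_1,\dots,Z_{\ell-1},W_2,\dots,W_p$$

is a chain around $\{x\}$. This gives $f(x)\ge p+\ell-2$, which also holds if $p=0$ or $\ell=0$. By (10),

$$d_f(x,y)\ge f(x)-\tau_f(x,y)\ge\ell-3-\lceil\log_2n\rceil.$$

Since $R(x,y)<2K(\ell+1)$, the tree metric $d_T=2Kd_f$ has the required properties. ∎

## 4 Examples

We now show that the tree term, the logarithms and an assumption on holes are all needed. By the *triangulated grid* we mean the square grid on $\{0,\dots,M\}^2$ with one family of parallel diagonals added. It is hole-free.

**Lemma 4.1 (Tree metrics on a grid).** If a tree metric is at most $\lambda>0$ on the edges of the triangulated grid, then two vertices on opposite sides have distance at most $3\lambda$.

*Proof.* Root the tree, and let $f$ be the distance to the root. Color the grid by the parity of $\lfloor f/\lambda\rfloor$. The Hex theorem (Gale, 1979) gives a monochromatic path joining two opposite sides. Along this path, $\lfloor f/\lambda\rfloor$ has a constant value $j$. Consecutive vertices have a common ancestor at height at least $(j-\frac12)\lambda$, and therefore so do the ends. Both ends have height below $(j+1)\lambda$. ∎

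**Grids and cycles.** On the square grid with unit weights, $R(x,y)$ is comparable to $\log(1+\|x-y\|)$ (Lyons and Peres, 2016, Chapter 2). By Lemma 4.1, the logarithms in Theorems 3.1(ii) and 3.6 are therefore necessary.

On a cycle of length $4M$ with unit weights, the effective resistance across each edge is below one. For four equally spaced vertices, the three sums in Theorem 3.1(i) are $2M$, $3M/2$ and $3M/2$. A single hole can thus destroy the conclusion.

**The tree term can dominate.** In this example and the next, $P$ is uniform, $h=n^{-\beta}$, and constants may depend on $\beta$. Statements hold with probability tending to one. We delete long edges as in the proof of Theorem 3.4. This changes $\rho$ by $O(k^{-2})$ and leaves only edges of length $O(h\sqrt{\log n})$.

In both examples, each square of a grid of mesh $h$ contains $O(k)$ sample points, by the Chernoff bound. Hence

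$$\sum_zw(y,z)\|y-z\|^2\le Ckh^2\qquad\text{for all }y. \tag{11}$$

Suppose a function $\chi$ equals one at $a$ and its neighbors, and zero at $b$ and its neighbors. Insert $v=\chi/E(\chi)+e_a/\deg a-e_b/\deg b$ into Proposition 2.1(i). All mixed energy terms vanish, and we obtain

$$\rho(a,b)\ge1/E(\chi). \tag{12}$$

Take the strip $\mathcal X=[0,1]\times[0,h]$ with $\frac12<\beta<1$. Theorem 3.5 applies with $k=nh/4$ and $\kappa=1$. Let $\chi$ decrease linearly from one to zero across the middle third. By (11), $E(\chi)\le Cnkh^2\le Ck^2h$. For $a$ in the first quarter and $b$ in the last, (12) gives $\rho(a,b)\ge c/(k^2h)$. This is much larger than both the inverse degrees and the error in (2). Thus (1) fails for these pairs, while (2) has vanishing relative error.

**The rate in Theorem 3.5 is tight.** Take $\mathcal X=[0,1]^2$ and $0<\beta<\frac12$, with $k=nh^2/4$ and $\kappa=1$. Let $\|a-b\|\ge\frac12$. Define $\chi(z)$ to be one for $\|z-a\|\le\sqrt h$, zero for $\|z-a\|\ge\frac14$, and affine in $\log\|z-a\|$ in between. By (11),

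$$E(\chi)\le\frac{Ckh^2}{\log^2(1/h)}\sum_y\frac1{\max\{\|y-a\|^2,h\}}\le\frac{Ck^2}{\log(1/h)}.$$

Thus $\rho(a,b)\ge c\log n/k^2$. For sample points at distance at most $8h$, on the other hand, (9) gives $|\rho|\le C\sqrt{\log n}/k^2$.

Place a triangulated grid of mesh at most $h$ on the square, and assign to each grid vertex a sample point within $3h$. If a tree metric approximates $\rho$ with uniform error $\Delta$, Lemma 4.1 gives

$$\frac{c\log n}{k^2}-\Delta\le3\left(\Delta+\frac{C\sqrt{\log n}}{k^2}\right).$$

So every tree metric has error at least a constant times $\log n/k^2$.

**The best graph for planar data.** The *distortion* of a distance $d$ on a finite subset of $\mathbb R^N$ is the ratio of the largest to the smallest value of $d(x,y)/\|x-y\|$ over distinct pairs.

**Corollary 4.2 (Limits of graph design).**

(i) Let $0<\varepsilon\le\frac14$. Suppose every point of some planar unit square in $\mathbb R^N$ lies within $\varepsilon$ of a data point. For every connected weighted graph whose vertices include the data, there are data points $a,b$ with $\|a-b\|\ge\frac12$ and

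$$R(a,b)\le C\log(1/\varepsilon)\max_{\|x-y\|\le4\varepsilon}R(x,y),$$

where the maximum is over data points.

(ii) For $M\ge2$, the least distortion of $R$ on $\{0,\dots,M\}^2$, over all connected weighted graphs containing these vertices, has order $M/\log M$.

For comparison, the distance that equals one on all distinct pairs has distortion of order $M$.

*Proof.* (i) Denote the maximum by $r$. Place a triangulated grid of mesh $1/\lceil1/\varepsilon\rceil$ on the square. Add each grid vertex to the graph as a new leaf, attached to a nearest data point by an edge of resistance $r$. Resistances between data points are unchanged, and adjacent grid vertices have resistance at most $3r$. Theorem 3.6 and Lemma 4.1 give grid vertices on opposite sides with resistance at most $Cr\log(1/\varepsilon)$. Their data points have the required properties.

(ii) Scale the weights so that $\|x-y\|\le R(x,y)\le D\|x-y\|$, where $D$ is the distortion. Theorem 3.6 with $r=\sqrt2D$ and Lemma 4.1 give $M\le CD\log M$. The square grid with unit weights attains this order. ∎

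## 5 Conclusion and future work

On locally well-sampled neighborhood graphs without holes, the resistance distance consists of two inverse degrees and a tree metric, up to an error of order $\log n/k^2$. This rate cannot be improved in general. The degenerate limit of Radl et al. (2009) is the case in which the tree collapses. When the tree does not collapse, it carries the remaining global information, including any separation of clusters in the sense of Property (F). Changing the graph cannot recover Euclidean geometry: on a planar grid, the best graph improves on a constant distance by only a logarithmic factor.

We have not optimized the constants, and those for Gaussian weights are too large for numerical use. Our matching lower bounds are two-dimensional, and we do not claim that Corollary 4.2(i) is sharp for data filling a higher-dimensional region. We have also not treated data with large holes. There we expect the tree in (2) to be replaced by a network with at most one independent cycle for each hole.

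## References

M. Alamgir and U. von Luxburg. Phase transition in the family of p-resistances. In *NIPS*, 2011.

R. Bhattacharjee, A. Cloninger, Y. Freund, and A. Oslandsbotn. Effective resistance in metric spaces. arXiv:2306.15649, 2023.

B. Bowditch. A topological characterisation of hyperbolic groups. *Journal of the American Mathematical Society*, 11, 1998.

R. Duffin. The extremal length of a network. *Journal of Mathematical Analysis and Applications*, 5, 1962.

J. Eldridge, M. Belkin, and Y. Wang. Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering. In *COLT*, 2015.

D. Gale. The game of Hex and the Brouwer fixed-point theorem. *American Mathematical Monthly*, 86, 1979.

M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

J. Kigami. *Geometry and Analysis of Metric Spaces via Weighted Partitions*. Springer, 2020.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

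C. H. Nguyen and H. Mamitsuka. New resistance distances with global information on large graphs. In *AISTATS*, 2016.

H. Petyt, D. Spriano, and A. Zalloum. Hyperbolic models for CAT(0) spaces. *Advances in Mathematics*, 2024.

A. Radl, U. von Luxburg, and M. Hein. The resistance distance is meaningless for large random geometric graphs. In *NIPS Workshop on Analyzing Networks and Learning with Graphs*, 2009.

F. O. Rupchin and P. J. Mucha. Effective resistances and commute times in sparse random geometric graphs. arXiv:2606.14895, 2026.

K. Sasaya. Some inequalities between Ahlfors regular conformal dimension and spectral dimensions for resistance forms. arXiv:2211.11473, 2022.

Á. Timár. Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*, 141, 2013.

U. von Luxburg, A. Radl, and M. Hein. Getting lost in space: Large sample analysis of the commute distance. In *NIPS*, 2010.

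U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research*, 15:1751–1798, 2014. Earlier version: arXiv:1003.1266.
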